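# A Short Gap-Free Analysis of Distributed Canonical Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Zhu (2024) gave a gap-free error bound for a multi-round distributed estimate of the top $L$ pairs of canonical directions. We give a short, self-contained proof of this bound. The nested iterations form an exact power method for one self-adjoint operator, and the errors of successive deflations are controlled by one telescoping trace. No perturbation theorem for eigenspaces is needed. The resulting bound is deterministic, and its dependence on $L$ improves from $L^4$ to $L$. One parameter of the original bound is defined in two different ways in that paper. We prove the bound with the definition used in the original proof, and show that it is false with the other.

**Keywords:** Canonical correlation, deflation, distributed estimation, gap-free bound.

## 1 Introduction

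Large samples are often stored on many machines, and moving them to one place may be too costly or not permitted. One then wants an estimate that is computed by exchanging a few vectors and is provably close to the estimate from the pooled sample.

We study this problem for canonical correlation analysis (Hotelling, 1936). Single-round methods aggregate local solutions, as in Fan et al. (2019) for principal components and Lv et al. (2020) for generalized eigenvectors. The multi-round methods of Garber et al. (2017) and Chen et al. (2022) compute principal components by shift-and-invert iterations, preconditioned with a local Hessian in the manner of Shamir et al. (2014). Chen and Zhu (2024) extended this design to canonical correlations. Their main result, Theorem 2, bounds the overlap between the top $L$ distributed directions and the pooled directions whose correlations are at most $1-\delta$ times the $L$-th largest. It assumes no gap between successive correlations.

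The directions are found one pair at a time, so each error alters all later problems. Chen and Zhu (2024) handle this with the method of Allen-Zhu and Li (2016, 2017). That method follows an eigenspace through the deflations, moves its defining threshold at every stage, and applies a perturbation lemma built on a gap-free Wedin theorem each time. For positive semidefinite matrices, Jambulapati et al. (2024) showed by a short interlacing argument that deflation preserves the captured variance. Turning this into a subspace bound requires the one-vector threshold to shrink with the target error, and their direct subspace bound again uses Wedin-type decompositions. The bounds of Liao et al. (2023) depend on eigengaps.

Our proof rests on two observations. First, one outer iteration, including its inexact inner loop, is multiplication by a fixed matrix that is self-adjoint in a suitable inner product. The growth ratio of the iterates therefore never decreases and need only be checked at the start. Second, consider the total amount by which the eigenvalues exceed one fixed threshold. We bound its decrease from above at each stage and from below over the whole run. Comparing the two bounds gives the subspace error directly.

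The whitened formulation and the contraction of the inner loop follow Chen and Zhu (2024). Monotonicity in the symmetric power method is classical (see Parlett, 1998), as are energy norms in preconditioned inverse iteration (Knyazev and Neymeyr, 2003) and the maximum principle of Fan (1949). The variance argument of Jambulapati et al. (2024) is the closest precedent we know for our trace comparison.

Section 2 recalls the algorithm, Section 3 states the results, and Section 4 concludes. The proof occupies Appendices A–D. Appendix E, which the proof does not use, shows why two conventions in the statement are necessary.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $(u;v)$ for a stacked vector. For a symmetric matrix $A$, $\lambda_i(A)$ is its $i$-th largest eigenvalue and $A=A_+-A_-$ is its decomposition into positive and negative parts. We use Fan's principle in the elementary form

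$$
\operatorname{tr}(XA)\le\operatorname{tr}(XA_+)\le\operatorname{tr}(A_+)\qquad\text{for }0\preceq X\preceq I. \tag{1.1}
$$

## 2 Methodology

### 2.1 A brief review

Let $x\in\mathbb R^{d_x}$ and $y\in\mathbb R^{d_y}$ be centered and jointly sub-Gaussian, and put $d=d_x+d_y$. The covariance matrices of $x$ and of $y$ have norm at most one, and $\gamma>0$ is the smallest of their eigenvalues. Each of $K$ machines holds $n$ of the $N=nK$ independent observations. From the sample second moments on machine $k$, form

$$
\widehat A_k=\begin{pmatrix}0&\widehat\Sigma_{x,y,k}\\ \widehat\Sigma_{x,y,k}^\top&0\end{pmatrix},\qquad
\widehat B_k=\begin{pmatrix}\widehat\Sigma_{x,k}&0\\0&\widehat\Sigma_{y,k}\end{pmatrix}.
$$

Dropping the index $k$ denotes the average over machines. As the algorithm requires, $\widehat B_1$, and hence $\widehat B$, is positive definite.

Let $\widehat{\mathbf T}=\widehat\Sigma_x^{-1/2}\widehat\Sigma_{x,y}\widehat\Sigma_y^{-1/2}$, and let $\widehat{\mathbf T}_1$ be its analogue on the first machine. The pooled canonical correlations $1\ge\widehat\rho_1\ge\widehat\rho_2\ge\cdots$ are the singular values of $\widehat{\mathbf T}$, padded with zeros. The pooled directions $\widehat u_j^{\rm pool}$ ($j\le d_x$) and $\widehat v_j^{\rm pool}$ ($j\le d_y$) are its left and right singular vectors multiplied by $\widehat\Sigma_x^{-1/2}$ and $\widehat\Sigma_y^{-1/2}$, respectively. Fix $L\le\min(d_x,d_y)$ with $\widehat\rho_L>0$.

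### 2.2 The distributed estimate

We restate Algorithms 1 and 2 of Chen and Zhu (2024). At stage $\ell=1,\dots,L$, let $U$ and $V$ contain the $\ell-1$ pairs already found, and put

$$
Q=\operatorname{diag}(I-UU^\top\widehat\Sigma_x,\ I-VV^\top\widehat\Sigma_y).
$$

Given a shift $\overline\rho_\ell$, the pooled and local Hessians are

$$
\widehat H^{(\ell)}=\overline\rho_\ell\widehat B-Q^\top\widehat AQ,\qquad
\widehat H_1^{(\ell)}=\overline\rho_\ell\widehat B_1-Q^\top\widehat A_1Q .
$$

With $T\ge1$ outer and $T'\ge1$ inner iterations, the stage runs as follows.

1. Start from the top canonical pair $w=(u;v)$ of the first machine's deflated problem. This vector minimizes $w^\top\widehat H_1^{(\ell)}w/w^\top\widehat B_1w$.
2. Repeat the following $T$ times. Set $w_0=w$, compute
$$
w_{j+1}=w_j-(\widehat H_1^{(\ell)})^{-1}(\widehat H^{(\ell)}w_j-\widehat Bw),\qquad j=0,\dots,T'-1,
$$
and replace $w$ by $w_{T'}$, rescaled so that $w^\top\widehat Bw=2$.
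3. Normalize the two blocks of $Qw$ in the $\widehat\Sigma_x$- and $\widehat\Sigma_y$-norms. Call them $\widehat u_\ell^{\rm dist}$ and $\widehat v_\ell^{\rm dist}$.

Chen and Zhu (2024, Section 2.2) spell out the starting rule for the first stage. We apply the same rule at every stage, as they do for the shift.

## 3 Theoretical Analysis

Fix $\delta\in(0,1)$. Let $\widehat U_{\rm low}$ and $\widehat V_{\rm low}$ collect the pooled directions with $\widehat\rho_j\le(1-\delta)\widehat\rho_L$. The error of interest is

$$
\mathcal E_L=\max(\|E_x\|^2,\|E_y\|^2),\qquad
E_x=\widehat U_{\rm low}^\top\widehat\Sigma_x\widehat U_{1:L}^{\rm dist},\quad
E_y=\widehat V_{\rm low}^\top\widehat\Sigma_y\widehat V_{1:L}^{\rm dist}.
$$

Let $s_\ell=\|\widehat B^{-1/2}Q^\top\widehat AQ\widehat B^{-1/2}\|$ be the top pooled correlation of the problem solved at stage $\ell$, that is, after $\ell-1$ deflations. We impose the shift condition of Chen and Zhu (2024): for some $\omega>0$,

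$$
\omega\le\overline\rho_\ell-s_\ell\le2\omega,\qquad \ell=1,\dots,L. \tag{3.1}
$$

Put $\kappa=\|\widehat H_1^{(1)}-\widehat H^{(1)}\|$ and $\widehat\gamma=\lambda_{\min}(\widehat B)$, and define

$$
\alpha=\frac{10\,\omega}{\delta\widehat\rho_L},\qquad
\beta=\frac{4\kappa}{\widehat\gamma\,\omega},\qquad
\tau=\alpha^T+32\beta^{T'} .
$$

Both theorems below are deterministic. Since $\mathcal E_L\le1$, they have content only when their right-hand sides are less than one. In that case the proofs also show that every inversion and normalization in the algorithm is well defined.

### 3.1 The top pair of canonical directions

**Theorem 1.** *If $L=1$ and (3.1) holds, then $\mathcal E_1\le10\tau^2$.*

### 3.2 The top $L$ pairs of canonical directions

**Theorem 2.** *If (3.1) holds, then*

$$
\mathcal E_L\le240\,\frac{L\widehat\rho_1}{\delta\widehat\rho_L}\,\tau^2 .
$$

*When the right-hand side is less than one, it also bounds $\|E_x\|_F^2+\|E_y\|_F^2$.*

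Both theorems of Chen and Zhu (2024) follow, with explicit constants in place of $O_p$.

**Corollary 1.** *There are $C_0,c_0>0$, depending only on the sub-Gaussian constants, with the following property. If $N\ge C_0d/\gamma^2$, then with probability at least $1-2\exp(-c_0\gamma^2N)$, whenever (3.1) holds and $128\omega^2<(\delta\widehat\rho_L)^2$,*

$$
\mathcal E_L\le960\left(\frac{\widehat\rho_1L^2}{\widehat\rho_L\delta}\right)^2
\left\{\left(\frac{128\omega^2}{\delta^2\widehat\rho_L^2}\right)^T
+\frac{512}{1-128\omega^2/(\delta\widehat\rho_L)^2}\left(\frac{64\kappa^2}{\gamma^2\omega^2}\right)^{T'}\right\} \tag{3.2}
$$

*for all $T$ and $T'$. For $L=1$, the factor before the braces can be replaced by $40$. Moreover, $\kappa=O_p\{(d/n)^{1/2}\}$ if $d\le n$.*

The inequality $128\omega^2<(\delta\widehat\rho_L)^2$ says that the denominator in (3.2) is positive, and it is implicit in the original statement. The condition on $N$ serves only to give $\widehat\gamma\ge\gamma/2$. The original proof uses the same bound for the smaller sample on the first machine. The further assumption $2\kappa\le\omega$ made there is not needed.

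The definition of $\kappa$ needs care. Chen and Zhu (2024) set $\kappa=\|\widehat{\mathbf T}_1-\widehat{\mathbf T}\|$ in their Section 3. In their Appendix H.2, where the inner loop is analyzed, they redefine it as the distance between the Hessians. We use the second definition, which by Corollary 1 obeys the rate $O_p\{(d\log^2d/n)^{1/2}\}$ that they assign to $\kappa$. With the first definition the bound is false, even as an $O_p$ statement with $d=3$; see Appendix E.

## 4 Concluding Remarks

The gap-free bound follows from the monotonicity of a power method and a trace comparison at a single threshold. The deflation lemma, Lemma C.1, uses nothing about how each pair was computed, so it applies equally to other solvers. We have not determined whether the factor $L\widehat\rho_1/(\delta\widehat\rho_L)$ is optimal for this particular algorithm.

## Appendix A. Notation and a Technical Lemma

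Throughout Appendices A–C we assume (3.1) and $5\tau^2<1$, since otherwise both theorems are trivial. In particular, $\alpha<1$ and $\beta^{T'}<1/32$. Write

$$
\rho=\widehat\rho_1,\qquad g=\delta\widehat\rho_L,\qquad b=\widehat\rho_L-3g/4,
$$

so that $0<b<\rho$ and $10\omega<g<\rho\le1$.

We work in the coordinates $z=\widehat B^{1/2}w$. Let $C$, $\widetilde C$ and $\widetilde B$ be $\widehat A$, $\widehat A_1$ and $\widehat B_1$ multiplied on both sides by $\widehat B^{-1/2}$. Then $\|C\|=\rho$, and $\lambda_j(C)=\widehat\rho_j$ for $j\le L$. With $J=\operatorname{diag}(I_{d_x},-I_{d_y})$, put

$$
r_\ell=2^{-1/2}\widehat B^{1/2}(\widehat u_\ell^{\rm dist};\widehat v_\ell^{\rm dist}),\qquad r_\ell'=Jr_\ell .
$$

By Step 3, the vectors $r_1,r_1',r_2,r_2',\dots$ are orthonormal. Let $P_\ell$ be the orthogonal projection onto the complement of the first $2\ell$ of them. It is block diagonal, and at stage $\ell$ we have $\widehat B^{1/2}Q\widehat B^{-1/2}=P_{\ell-1}$. Set $C_\ell=P_{\ell-1}CP_{\ell-1}$. The two Hessians of that stage become

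$$
H=\overline\rho_\ell I-C_\ell,\qquad
\widetilde H=\overline\rho_\ell\widetilde B-P_{\ell-1}\widetilde CP_{\ell-1}.
$$

Since $JC_\ell J=-C_\ell$, the map $J$ exchanges the eigenspaces of $C_\ell$ for $\lambda$ and $-\lambda$. In particular, $s_\ell=\lambda_1(C_\ell)\le\rho$.

Finally, let $W_\ell$ be the spectral projection of $C_\ell$ onto $(-\infty,b]$, and put

$$
Z_\ell=I-W_\ell,\qquad \varepsilon_\ell=\|W_\ell r_\ell\| .
$$

Because $b>0$, the range of $Z_\ell$ lies in that of $P_{\ell-1}$.

**Lemma A.1.** *At each stage, $\widetilde H\succ0$ and $\|I-H^{1/2}\widetilde H^{-1}H^{1/2}\|\le\beta$. The starting vector $z_0$, scaled to unit length, satisfies $z_0^\top Hz_0\le4\omega$.*

*Proof.* Every block of $\widehat H_1^{(1)}-\widehat H^{(1)}$ has norm at most $\kappa$. Hence $\overline\rho_1\|\widetilde B-I\|$ and $\|\widetilde C-C\|$ are both at most $\kappa/\widehat\gamma=\beta\omega/4$. Let $h=\lambda_{\min}(H)\in[\omega,2\omega]$. Since $\overline\rho_\ell/\overline\rho_1\le(s_\ell+h)/(s_\ell+\omega)\le h/\omega$,

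$$
\|\widetilde H-H\|\le\beta(h+\omega)/4\le\min(\beta h/2,\ 3\omega/4).
$$

The eigenvalues of $H^{-1/2}\widetilde HH^{-1/2}$ are therefore within $\beta/2<1/2$ of one, and their reciprocals are within $\beta$ of one. This proves the first claim.

Next, $\|\widetilde B-I\|\le1/40$ because $\overline\rho_1>10\omega$. The vector $z_0$ minimizes $z^\top\widetilde Hz/z^\top\widetilde Bz$. Comparing it with a unit eigenvector of $H$ for $h$ gives

$$
z_0^\top Hz_0\le z_0^\top\widetilde Hz_0+\frac{3\omega}4\le\frac{41}{39}\Big(2\omega+\frac{3\omega}4\Big)+\frac{3\omega}4<4\omega.\qquad\blacksquare
$$

## Appendix B. Proof of Theorem 1

**Lemma B.1.** *Suppose that $s_\ell\ge b+g/2$. Then the last iterate $z$ of stage $\ell$, scaled to unit length, satisfies $\|W_\ell z\|\le\tau$, and $\varepsilon_\ell^2\le5\tau^2$.*

*Proof.* Write $W=W_\ell$, $Z=Z_\ell$, $P=P_{\ell-1}$, $M=H^{-1}$ and $\eta=\beta^{T'}<1/32$.

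*The iteration is a power method.* Step 2 is linear apart from the rescaling, which we may omit. In the outer iteration that starts from $z_t$, each inner step multiplies the deviation from $Mz_t$ by $I-\widetilde H^{-1}H$. Thus $p_t=H^{1/2}z_t$ satisfies $p_{t+1}=Gp_t$, where

$$
G=M+F(I-M),\qquad F=(I-H^{1/2}\widetilde H^{-1}H^{1/2})^{T'} .
$$

The matrix $F$ is symmetric, and $\|F\|\le\eta$ by Lemma A.1. Since $0\prec M\preceq I/\omega$ and $\omega<1$, we have $\|G-M\|\le\eta/\omega$.

*The iterates keep growing.* By Lemma A.1,

$$
\frac{\|p_1\|}{\|p_0\|}\ge\frac{p_0^\top Mp_0}{\|p_0\|^2}-\frac\eta\omega
=\frac1{z_0^\top Hz_0}-\frac\eta\omega\ge\frac7{32\omega}.
$$

The matrix $(I-F)^{-1}G=(I-F)^{-1}+M-I$ is symmetric, so $G$ is self-adjoint for the inner product $\langle p,q\rangle_*=p^\top(I-F)^{-1}q$. Consequently,

$$
\|p_{t+1}\|_*^2=\langle p_t,p_{t+2}\rangle_*\le\|p_t\|_*\|p_{t+2}\|_*,
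$$

and the ratios $\|p_{t+1}\|_*/\|p_t\|_*$ are nondecreasing. Since $(1-\eta)\|p\|_*^2\le\|p\|^2\le(1+\eta)\|p\|_*^2$, for every $t$,

$$
\frac{\|p_{t+1}\|}{\|p_t\|}\ge\frac{1-\eta}{1+\eta}\cdot\frac7{32\omega}\ge\frac1{5\omega}. \tag{B.1}
$$

*The low component decays.* The projection $W$ commutes with $M$, and $\|WM\|\le1/(\overline\rho_\ell-b)\le1/(\omega+g/2)$. By (B.1), the ratio $e_t=\|Wp_t\|/\|p_t\|$ satisfies

$$
e_{t+1}\le\frac{10\omega}{2\omega+g}\,e_t+5\eta .
$$

The coefficient of $e_t$ is at most $\min(\alpha,5/6)$, so $e_T\le\alpha^T+30\eta\le\tau$. The map $H^{-1/2}$ multiplies lengths by at most $(\overline\rho_\ell-b)^{-1/2}$ on the range of $W$, and by at least this number on the range of $Z$. Hence $e=\|Wz\|$ satisfies $e\le e_T\le\tau$.

*Step 3 costs a constant factor.* Let $q=Zz$. Then $\|q\|^2=1-e^2$ and $\|Pz-q\|=\|PWz\|\le e$. The vectors $q$ and $Jq$ lie in the positive and negative spectral subspaces of $C_\ell$, so $q^\top Jq=0$. Both blocks of $q$ thus have length $\|q\|/\sqrt2>e$, and both blocks of $Pz$ are nonzero.

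Among all vectors whose two blocks have this length, the closest to $Pz$ is $\|q\|r_\ell$, which is obtained by rescaling each block. It is therefore within $e$ of $Pz$ and within $2e$ of $q$. Applying $W$ gives $(1-e^2)\varepsilon_\ell^2\le4e^2$. As $\varepsilon_\ell\le1$, we obtain $\varepsilon_\ell^2\le5e^2\le5\tau^2$. $\blacksquare$

*Proof of Theorem 1.* Let $\Pi$ be the spectral projection of $C$ onto the eigenvalues of absolute value at most $\widehat\rho_L-g$. Because $C^2=\operatorname{diag}(\widehat{\mathbf T}\widehat{\mathbf T}^\top,\widehat{\mathbf T}^\top\widehat{\mathbf T})$, for any $L$ we have

$$
\mathcal E_L\le\|E_x\|_F^2+\|E_y\|_F^2=2\sum_{\ell=1}^L\|\Pi r_\ell\|^2. \tag{B.2}
$$

For $L=1$, we have $s_1=b+3g/4$ and $\Pi\preceq W_1$. Lemma B.1 gives $\mathcal E_1\le2\varepsilon_1^2\le10\tau^2$. $\blacksquare$

## Appendix C. Proof of Theorem 2

Part (b) of the next lemma is the trace comparison. Part (a) is needed because deflating on two sides does not guarantee $s_\ell\ge\widehat\rho_\ell$. For example, deleting the first row and second column of $I_2$ leaves zero.

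**Lemma C.1.** *The following inequalities hold:*

$$
\text{(a)}\quad s_\ell\ge\widehat\rho_\ell-3\rho\sum_{j<\ell}\varepsilon_j^2\quad(\ell\le L),\qquad\qquad
\text{(b)}\quad\sum_{\ell=1}^Lr_\ell^\top(C-bI)_-\,r_\ell\le6\rho\sum_{\ell=1}^L\varepsilon_\ell^2 .
$$

*Proof.* When treating a single stage, we drop the index from $r_\ell$, $r_\ell'$, $Z_\ell$ and $\varepsilon_\ell$. With $S=rr^\top+r'r'^\top$, we have $C_{\ell+1}=(I-S)C_\ell(I-S)$. Since $r'=Jr$ and $b>0$, the component of $r'$ in the nonnegative spectral subspace of $C_\ell$ has length at most $\varepsilon$.

(a) For $1\le i<L$, the top $i+1$ eigenvalues of $C_\ell$ are nonnegative. The span of their eigenvectors contains an $i$-dimensional subspace orthogonal to $r$. For a unit vector $z$ in this subspace, $c=r'^\top z$ satisfies $|c|\le\varepsilon$, and $|r'^\top C_\ell z|\le\rho\varepsilon$. Hence

$$
z^\top C_{\ell+1}z=(z-cr')^\top C_\ell(z-cr')\ge\lambda_{i+1}(C_\ell)-3\rho\varepsilon^2 .
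$$

The Courant–Fischer formula gives $\lambda_i(C_{\ell+1})\ge\lambda_{i+1}(C_\ell)-3\rho\varepsilon_\ell^2$. Iterating from $\lambda_1(C_\ell)=s_\ell$ back to $\lambda_\ell(C_1)=\widehat\rho_\ell$ proves (a).

(b) Define

$$
\Phi_\ell=\operatorname{tr}\{(C_\ell-bI)_+\}.
$$

We first bound the decrease of $\Phi_\ell$ in one stage from above. Put $D=C_\ell-bI$ and $\theta=r^\top C_\ell r=r^\top Cr$. Then $r'^\top C_\ell r'=-\theta$, and $r^\top C_\ell r'=0$ because $C_\ell J$ is antisymmetric. Thus

$$
SDS=(\theta-b)rr^\top-(\theta+b)r'r'^\top .
$$

Apply (1.1) to $C_{\ell+1}-bI$ with $X=(I-S)Z(I-S)$. Since $ZD=DZ=D_+$,

$$
\Phi_{\ell+1}\ge\operatorname{tr}(XD)
=\Phi_\ell-2r^\top D_+r-2r'^\top D_+r'+(\theta-b)\|Zr\|^2-(\theta+b)\|Zr'\|^2 .
$$

We have $\|Zr\|^2=1-\varepsilon^2$ and $\|Zr'\|^2\le\varepsilon^2$. Together with $D_+=D+D_-$, these give

$$
\begin{aligned}
r^\top D_+r&\le\theta-b+(\rho+b)\varepsilon^2, &\qquad r'^\top D_+r'&\le(\rho-b)\varepsilon^2,\\
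(\theta-b)\|Zr\|^2&\ge\theta-b-(\rho-b)\varepsilon^2, &\qquad (\theta+b)\|Zr'\|^2&\le(\rho+b)\varepsilon^2 .
\end{aligned}
$$

Substituting, we obtain

$$
\Phi_\ell-\Phi_{\ell+1}\le r_\ell^\top(C-bI)r_\ell+6\rho\varepsilon_\ell^2. \tag{C.1}
$$

We now bound the total decrease from below. Since $Z_{L+1}\preceq P_L\preceq I-\sum_\ell r_\ell r_\ell^\top$,

$$
\Phi_{L+1}=\operatorname{tr}\{Z_{L+1}(C-bI)\}\le\operatorname{tr}\{Z_{L+1}(C-bI)_+\}
\le\Phi_1-\sum_{\ell=1}^Lr_\ell^\top(C-bI)_+\,r_\ell. \tag{C.2}
$$

Sum (C.1) over $\ell$ and compare with (C.2). Since $(C-bI)_+-(C-bI)=(C-bI)_-$, this proves (b). $\blacksquare$

*Proof of Theorem 2.* We may assume that $240L\rho\tau^2<g$. If $\varepsilon_j^2\le5\tau^2$ for all $j<\ell$, then Lemma C.1(a) gives

$$
s_\ell\ge\widehat\rho_L-15L\rho\tau^2\ge b+g/2,
$$

and Lemma B.1 gives $\varepsilon_\ell^2\le5\tau^2$. By induction this holds for all $\ell\le L$.

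Since $b-(\widehat\rho_L-g)=g/4$, we have $(C-bI)_-\succeq(g/4)\Pi$. By (B.2) and Lemma C.1(b),

$$
\mathcal E_L\le\|E_x\|_F^2+\|E_y\|_F^2\le\frac8g\cdot6\rho\cdot5L\tau^2=240\,\frac{L\rho}{g}\,\tau^2.\qquad\blacksquare
$$

## Appendix D. Proof of Corollary 1

We use the standard covariance bound of Vershynin (2012, Theorem 5.39 and Remark 5.40). Take $m$ independent copies of a sub-Gaussian vector in $\mathbb R^d$, and let $t\ge0$. With probability at least $1-2\exp(-c_1t^2)$, the sample and population second-moment matrices differ in spectral norm by at most $\max(\nu,\nu^2)$, where

$$
\nu=C_1(d/m)^{1/2}+t/m^{1/2}.
$$

The constants $C_1,c_1>0$ depend only on the sub-Gaussian norm.

Apply this to $(x;y)$ with $m=N$ and $t=\gamma N^{1/2}/4$. If $N\ge16C_1^2d/\gamma^2$, then $\widehat\gamma\ge\gamma/2$ with probability at least $1-2\exp(-c_1\gamma^2N/16)$. On this event,

$$
\tau^2\le2\left(\frac{100\omega^2}{\delta^2\widehat\rho_L^2}\right)^T+2048\left(\frac{64\kappa^2}{\gamma^2\omega^2}\right)^{T'},
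$$

which is at most four times the expression in braces in (3.2). Since $L\widehat\rho_1/(\delta\widehat\rho_L)\le\{L^2\widehat\rho_1/(\delta\widehat\rho_L)\}^2$, Theorems 1 and 2 give the two error bounds.

Finally, $\overline\rho_1\le1+2\omega\le2$, so $\kappa\le2\|\widehat B_1-\widehat B\|+\|\widehat A_1-\widehat A\|$. The covariance bound with $m=n$ and $m=N$ shows that this is $O_p\{(d/n)^{1/2}\}$. $\blacksquare$

## Appendix E. Two Examples Concerning the Statement

### E.1 The parameter $\kappa$ cannot be $\|\widehat{\mathbf T}_1-\widehat{\mathbf T}\|$

Let $\xi_1,\xi_2$ be independent uniform random signs. Take $x=(\xi_1;\xi_2/4)$ and $y=a^\top x$ with $a=(2;4)/\sqrt5$. Let $K=2$, $L=T'=1$, $\delta=1/2$ and $\omega=1/100$, and let $n\to\infty$. The local and pooled top correlations both equal one. Use the shift prescribed by Chen and Zhu (2024), which is $\overline\rho_1=1+h$ with $h=1.5\omega$. We drop the stage index from the Hessians.

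Let $m_1$ and $m$ be the averages of $\xi_1\xi_2$ over the first machine and over the pooled sample. Then

$$
\widehat\Sigma_x=\begin{pmatrix}1&m/4\\m/4&1/16\end{pmatrix},\qquad
\widehat{\mathbf T}=\frac{\widehat\Sigma_x^{1/2}a}{\|\widehat\Sigma_x^{1/2}a\|}.
$$

The square root of a positive definite $2\times2$ matrix $\Sigma$ is a positive multiple of $\Sigma+(\det\Sigma)^{1/2}I$. Here

$$
\{\widehat\Sigma_x+(\det\widehat\Sigma_x)^{1/2}I\}(1;2)=(5/8+m/4)(2;1)+O(m^2).
$$

Thus $\widehat{\mathbf T}=(2;1)/\sqrt5+O(m^2)$, and likewise on the first machine. It follows that $\|\widehat{\mathbf T}_1-\widehat{\mathbf T}\|=O_p(n^{-1})$. With this quantity as $\kappa$, the assumptions of the original theorem hold with probability tending to one. Its conclusion would give $\mathcal E_1=O_p(n^{-2})$ for both $T=n$ and $T=n+1$.

Let $w$ be the iterate after $n$ outer iterations, and let $w'$ be the next one before rescaling. Lemma B.1, with our $\kappa$, shows that $w\to w_*=(a;1)$ in probability, after a choice of sign. Since $\widehat Hw_*=h\widehat Bw_*$, Step 2 gives $w'-w\to(h^{-1}-1)w_*$ in probability.

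The vector $q=(\widehat u_2^{\rm pool};0)$ satisfies $\widehat Hq=\overline\rho_1\widehat Bq$ and tends, up to sign, to $(1;-8;0)/\sqrt5$. Multiplying the update $\widehat H_1(w'-w)=(\widehat B-\widehat H)w$ by $q^\top$ yields

$$
\overline\rho_1\,q^\top\widehat Bw'-q^\top\widehat Bw=-q^\top(\widehat H_1-\widehat H)(w'-w). \tag{E.1}
$$

The supposed bound makes the left-hand side $O_p(n^{-1})$. However, $\widehat H_1-\widehat H$ is $m_1-m$ times a fixed matrix, and the first block of $(\widehat H_1-\widehat H)w_*$ is $h(m_1-m)(1;1/2)/\sqrt5$. The right-hand side of (E.1) therefore has absolute value

$$
\{3(1-h)/5+o_p(1)\}\,|m_1-m| .
$$

Since $n^{1/2}(m_1-m)$ has a nondegenerate normal limit, this is a contradiction.

### E.2 The starting vector cannot be arbitrary

Theorem 1 of Chen and Zhu (2024) also assumes that the error of the starting pair is at most $3/8$. Our proof shows that this assumption is unnecessary for their prescribed start. It is not sufficient for other starts.

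Take $K=1$, so that $\kappa=0$. Let the pooled correlations be $0.9,\,0.6,\,0.3$, and let $\delta=1/2$ and $\omega=1/100$. Start from $(\sqrt3\,\widehat u_2^{\rm pool}+\widehat u_3^{\rm pool})/2$ and the same combination of $\widehat v_2^{\rm pool}$ and $\widehat v_3^{\rm pool}$. The initial error is $1/4$. Each outer iteration multiplies the ratio of the third coefficient to the second by $(\overline\rho_1-0.6)/(\overline\rho_1-0.3)\ge1/2$. Hence $\mathcal E_1\ge4^{-T-1}$, whereas the claimed rate per iteration is $128\omega^2/(\delta\widehat\rho_1)^2<0.07$.
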